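# The Exact Rate at Which Contrastive Multimodal Learning Closes the Modality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models such as CLIP keep their image and text embeddings apart long after the pairs are matched. Yaras, Chen, Wang and Qu proved that, under gradient flow with a learnable temperature, this *modality gap* is $\Omega(1/\log^2 t)$. They assumed parallel modalities, a uniformly positive margin throughout training, and a low initial temperature. For $n$ pairs of freely trained features in dimension $d\ge 2n$, we remove all three assumptions: the bound holds from every linearly independent initialization. The proof uses a conservation law linking the temperature to the volume spanned by the embeddings. We then find the true rate, which is much slower. From a random initialization in dimension polynomial in $n\ge3$, with high probability, the gap is asymptotic to $C(\log t)^{-1/n}$ with $C>0$, and the modalities become parallel on their own. For arbitrary encoders and dimensions, we replace the margin assumption by a condition at a single time and compute the exact constant behind the $1/\log^2 t$ bound.

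**Keywords:** modality gap, contrastive learning, gradient flow, learnable temperature

## 1 Introduction

Contrastive training on paired data is a standard way to place images and text in one representation space. CLIP (Radford et al., 2021) trains two encoders and a temperature so that each image is most similar to its own caption. The two sets of embeddings nevertheless stay apart. This is the modality gap (Liang et al., 2022), and measurements show that it is close to a constant offset orthogonal to both modalities (Zhang et al., 2023).

**Prior work and its limitations.** The best bound known to us on how fast the gap $\Delta(t)$ closes under a learnable temperature is Theorem 3.2 of Yaras et al. (2025), namely $\Delta(t)=\Omega(1/\log^2t)$. It has three assumptions. The modalities lie in parallel hyperplanes whose separation is a separate trainable scalar. The margin exceeds a fixed positive number at all times, which excludes a typical random initialization. Finally, the initial temperature is low. The bound also controls only the imposed separation, which is one component of the gap. Later theory describes minimizers, or derives an orthogonal gap at fixed temperature under assumptions on the entire future trajectory. Appendix A discusses these works.

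**Following the volume of the embeddings.** When the features are trained freely, they evolve by a linear equation whose trace is proportional to the velocity of the log-temperature. The volume they span can therefore shrink only as a power of the temperature, and the temperature decays as $1/\log t$. Closing the gap would make this volume vanish. To find the exact rate, we determine how the contraction of volume is shared among directions.

**Summary of contributions.** The rates below are for equal learning rates. The theorems allow any ratio.

- **A sharp form of the earlier bound (Theorem 3.1).** For arbitrary encoders, a small loss at one time implies that the imposed separation is asymptotic to an explicit multiple of $1/\log^2t$.
- **Removal of the three assumptions (Theorem 3.3).** For free features, every linearly independent initialization drives the loss to zero and keeps $\Delta(t)=\Omega(1/\log^2t)$.
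- **The exact rate (Theorems 3.4 and 3.5).** Our main result improves the exponent from $2$ to $1/n$, with a matching upper bound. It holds whenever the limiting margin exceeds $1$, which we prove for random initialization in polynomial dimension.

## 2 Problem Setup

We use the model of Yaras et al. (2025). Two encoders with joint parameter $\theta$ map $n\ge2$ training pairs to unit vectors $x_i,y_i\in\mathbb R^d$. These are the rows of $X,Y\in\mathbb R^{n\times d}$. Put
$$Z=XY^\top,\qquad W=\begin{bmatrix}X\\Y\end{bmatrix},\qquad K=WW^\top,\qquad J=\mathbf 1\mathbf 1^\top,\qquad \Pi=I-J/n .$$
Norms are Euclidean or Frobenius unless marked otherwise. We write $\beta_0,\gamma_0,K_0$ for values at $t=0$.

**Contrastive loss.** The symmetric cross-entropy is the convex function
$$\ell(M)=\frac1{2n}\sum_{i=1}^n\Big[\log\sum_j e^{M_{ij}-M_{ii}}+\log\sum_j e^{M_{ji}-M_{ii}}\Big].$$
The inverse temperature is $\beta=e^\nu$. The parallel model uses the embeddings $(\sqrt{1-\gamma^2}\,x_i,\gamma)$ and $(\sqrt{1-\gamma^2}\,y_i,-\gamma)$, so its loss is
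$$L=\ell(aZ),\qquad a=\beta(1-\gamma^2).\tag{1}$$

**Gradient flow.** Training follows
$$(\dot\theta,\dot\nu,\dot\gamma)=-\nabla L,\qquad \gamma_0\in[0,1).\tag{2}$$
If $\gamma_0=0$, then $\gamma\equiv0$ and (1) is the *ordinary CLIP objective, with no parallel constraint*. All our theorems include this case.

We assume that the embeddings are $C^1$ in $\theta$, that the flow exists for all $t\ge0$, and that $\sup_t\gamma(t)<1$. The last condition says that the parallel model does not degenerate. It is automatic if $\gamma_0=0$ or if the margin is always positive, and Theorem 3.5 proves it in its setting.

**Free features.** In this special case, $\theta$ consists of $2n$ vectors of initial length $\eta^{-1/2}$, and the embeddings are their normalizations. The flow preserves these lengths, so $\eta>0$ is the learning rate of the features relative to that of $\nu$. Unit vectors give $\eta=1$. For $H\in\mathbb R^{n\times n}$ define
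$$S_W[H]=\begin{bmatrix}-D_X&H\\H^\top&-D_Y\end{bmatrix},\qquad D_X=\operatorname{diag}\Big(\sum_jH_{ij}Z_{ij}\Big)_i,\quad D_Y=\operatorname{diag}\Big(\sum_iH_{ij}Z_{ij}\Big)_j .$$
Then $S_W[H]W$ is the gradient of $\langle H,Z\rangle$ on the product of spheres. With $G=-\nabla\ell(aZ)$, the flow (2) gives
$$\dot W=\eta a\,S_W[G]\,W,\qquad \|\dot\theta\|^2=\|\dot W\|^2/\eta.\tag{3}$$

**Gap and margin.** Let $\delta=X-Y$, with rows $\delta_i$ and mean row $\bar\delta$. The modality gap $\Delta$ is the distance between the two modality centers, so
$$\Delta^2=4\gamma^2+(1-\gamma^2)\|\bar\delta\|^2,\qquad \Delta\ge\max(2\gamma,\|\bar\delta\|).\tag{4}$$
The *pairwise margins* are the numbers $Z_{ii}-Z_{ij}$ and $Z_{jj}-Z_{ij}$ for $i\ne j$. The *margin* $\alpha$ is their minimum. A regular simplex with $X=Y$ has margin $\alpha_*=n/(n-1)$ and $Z=\alpha_*\Pi$.

## 3 Explaining the Rate of Closure

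### 3.1 The Inverse Temperature Grows Logarithmically

We first determine the behavior of $\beta$ and $\gamma$. Define
$$F=-\log(e^{2nL}-1),\qquad \rho=F/a,\qquad \kappa=1+\frac{4\gamma^2}{(1-\gamma^2)^2}.$$
The quantity $\rho$ is a smoothed margin in the sense of Lyu and Li (2020).

**Theorem 3.1.** *Let the encoders, $n$, $d$ and $\beta_0$ be arbitrary. Suppose $L(t_0)<(\log2)/(2n)$ for some $t_0$, which holds whenever $\liminf_{t\to\infty}\alpha(t)>0$. Then $\alpha(t)$ converges to a limit $\alpha_\infty\ge\rho(t_0)>0$, and*
$$\frac{\beta(t)}{\log t}\to\frac1{\alpha_\infty},\qquad \gamma(t)\log^2t\to\gamma_0e^{-\gamma_0^2/2}\beta_0^2\alpha_\infty^2.\tag{5}$$
*For free features we also have, for all $t\ge t_0$,*
$$\|\bar\delta(t)-\bar\delta(t_0)\|\le\frac{4\eta}{n\rho(t_0)}\log\left(1+\frac2{F(t_0)}\log\Big(1+\frac{2\kappa(t_0)(t-t_0)}{n\rho(t_0)}\Big)\right).\tag{6}$$

The proof is in Appendix B.2.

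**Remarks.**

- **Relation to the earlier theorem.** For $\gamma_0>0$, (4) and (5) contain the bound of Yaras et al., with no condition on $\beta_0$. If $X\equiv Y$, then $\Delta=2\gamma$. A smaller exponent therefore requires a nondegeneracy condition on the embeddings.
- **Many pairs in few dimensions.** Inequality (6) allows $n\gg d$ and $\gamma_0=0$. Once the loss is small, removing a constant amount of gap takes time doubly exponential in $n\rho(t_0)/\eta$.

### 3.2 A Conservation Law Replaces the Margin and Parallel Assumptions

From here on we consider free features with $K_0$ nonsingular. This holds almost surely for independent uniform embeddings when $d\ge2n$.

**Lemma 3.2.** *The quantity $\beta^{4\eta}\det K$ is constant along the flow. Consequently, for all $t\ge0$, we have $\beta\ge\beta_0(\det K_0)^{1/(4\eta)}$ and*
$$\|\bar\delta\|\ge\sqrt{\frac{2\det K_0}{en}}\Big(\frac{\beta_0}{\beta}\Big)^{2\eta},\qquad \frac1n\sum_i\|\delta_i\|\ge(\det K_0)^{\frac1{2n}}\Big(\frac{\beta_0}\beta\Big)^{2\eta/n}.\tag{7}$$

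The proof is in Appendix B.3. To turn (7) into a rate, we must rule out trajectories on which $\beta$ grows quickly while some pairs remain mismatched.

**Theorem 3.3.** *For every nonsingular $K_0$ and every $\beta_0,\eta>0$, the loss tends to zero. Hence Theorem 3.1 applies, and as $t\to\infty$,*
$$\Delta(t)=\Omega\big((\log t)^{-2\eta}\big),\qquad \frac1n\sum_i\|x_i(t)-y_i(t)\|=\Omega\big((\log t)^{-2\eta/n}\big).\tag{8}$$

The proof is in Appendix B.4. If the loss stalled, the matrix in (3) would have a positive eigenvalue and would be almost constant over long intervals. By Lemma 3.2, $W$ has a large enough component in the unstable direction that it would leave the product of spheres.

### 3.3 The Exact Exponent Is $\eta/n$

**Theorem 3.4 (main theorem).** *Let $n\ge3$, let $K_0$ be nonsingular, and suppose $\alpha_\infty>1$. Then $\alpha_\infty=\alpha_*$. There are unit vectors $u_1,\dots,u_n$ forming a regular simplex centered at the origin, and a vector $v\ne0$ orthogonal to all of them, such that for every $i$,*
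$$x_i(t),\,y_i(t)\to u_i,\qquad (\log t)^{\eta/n}\big(x_i(t)-y_i(t)\big)\to v .$$
*In particular, if $\gamma_0=0$ or $\eta<2n$, then*
$$\Delta(t)=\big(\|v\|+o(1)\big)(\log t)^{-\eta/n}.\tag{9}$$

The hypothesis $\alpha_\infty>1$ holds as soon as $\rho>1$ at one time. The next result derives it from the initialization alone.

**Theorem 3.5.** *Fix $\eta,\beta_0>0$ and $\gamma_0\in[0,1)$. There is $B=B(\eta,\beta_0,\gamma_0)$ such that, for every $n\ge3$, the condition $\|K_0-I\|\le n^{-B}$ implies $\sup_t\gamma(t)<1$ and $\alpha_\infty>1$. If the initial embeddings are independent and uniform on $\mathbb S^{d-1}$, the conclusions of Theorem 3.4 therefore hold with probability at least $1-4n^{2B+2}/d$.*

The proofs are in Appendices B.5 and B.6.

**Remarks.**

- **The imposed separation is a vanishing part of the gap.** For $\eta=1$ and $\gamma_0>0$, the flow is an instance of the one studied by Yaras et al. Their lower bound $2\gamma$ has order $(\log t)^{-2}$, whereas $\Delta$ has order $(\log t)^{-1/n}$.
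- **Parallel modalities emerge.** Take $\gamma_0=0$. Project $v$ onto the orthogonal complement of $\operatorname{span}\{x_i-x_j\}$ and normalize it to a unit vector $\hat v(t)$. Then $\hat v(t)\to v/\|v\|$, the number $\langle x_i,\hat v\rangle$ does not depend on $i$, and $\langle x_i-y_i,\hat v\rangle=(1+o(1))\Delta$. The modalities thus lie within $o(\Delta)$ of two parallel hyperplanes at distance $\Delta$.
- **Scope.** Theorems 3.3–3.5 concern free features with $d\ge2n$, and we have not optimized $B$. We do not know whether $\alpha_\infty>1$ for every nonsingular $K_0$. For $d<2n$, our result is Theorem 3.1.

## 4 Consequences for Mitigating the Gap

Among other remedies, Yaras et al. propose a smaller learning rate for the temperature and the parameterization $\beta=e^{\nu/c}$. Our results quantify both when $\gamma_0=0$.

- **Smaller temperature learning rate.** Dividing this rate by $c$ replaces $\eta$ by $c\eta$, after a linear change of time.
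- **Rescaled exponential.** Taking $\beta=e^{\nu/c}$ divides the velocity of $\log\beta$ by $c^2$, so it replaces $\eta$ by $c^2\eta$.

Under the hypotheses of Theorem 3.4, the exponents become $c\eta/n$ and $c^2\eta/n$. The exponent reaches a constant only when $c$ has order $n$ or $\sqrt n$, respectively. By Theorem 3.3, neither remedy closes the gap at a polynomial rate from any linearly independent initialization.

## 5 Conclusion

For free features, the learned temperature fixes the volume spanned by the embeddings. This keeps the gap open without any assumption on margins or parallel geometry. From a random start in polynomial dimension, the gap is asymptotic to a positive multiple of $(\log t)^{-\eta/n}$. The exact rates for $n\gg d$ and for deep encoders remain open.

## Appendix A. Related Works

**Modality gap.** The model (1)–(2) and the identity (13) below are due to Yaras et al. (2025). Zhang et al. (2024) and Chowers et al. (2026) explain a constant orthogonal offset through training dynamics. The latter work fixes the temperature. It assumes that both modalities are already constant along some direction and that the softmax matrices remain doubly stochastic. Theorem 3.4 obtains this geometry asymptotically, in our setting, without those two assumptions and with a rate. Bangachev et al. (2025) prove separation properties of certain zero-loss configurations. Yi et al. (2025) and Cai et al. (2026) study large-sample objectives, and Mager et al. (2026) study the low-temperature loss.

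**Free features and implicit bias.** Free features are standard in the study of neural collapse (Mixon et al., 2020), where optimality of the simplex is known (Lu and Steinerberger, 2022). Our proof of Theorem 3.1 adapts the smoothed-margin argument of Lyu and Li (2020). Gunasekar et al. (2018) use full-rank initialization to obtain margin maximization in matrix factorization, assuming that the loss vanishes and that the iterates and gradients converge in direction.

**Tools.** Lemma 3.2 applies Liouville's determinant formula. See Marcotte et al. (2023) for conservation laws of gradient flows in general. Lemma B.2 combines the treatment of integrable perturbations going back to Levinson (1948) with an averaging of logarithms of positive solutions, in the spirit of Hutson et al. (2001).

## Appendix B. Proofs

Except in B.6, the positive constants $c,C$ and the constants in $O(\cdot)$ may depend on $n$, $\eta$ and the trajectory, but not on time.

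### B.1 Preliminaries

Let $P$ and $Q$ be the row and column softmax matrices of $aZ$. For $i\neq j$ set $p_{ij}=P_{ij}/(2n)$ and $q_{ij}=Q_{ij}/(2n)$. Differentiating $\ell$ gives, for every matrix $A$,
$$\langle G,A\rangle=\sum_{i\ne j}\big[p_{ij}(A_{ii}-A_{ij})+q_{ij}(A_{jj}-A_{ij})\big].\tag{10}$$
Let $L_1,\dots,L_{2n}$ be the individual cross-entropies, whose mean is $L$. Then $\operatorname{tr}G=\frac1{2n}\sum_k(1-e^{-L_k})$, so
$$\frac{1-e^{-L}}{2n}\le\operatorname{tr}G\le1-e^{-L},\qquad \sum_{i,j}|G_{ij}|=2\operatorname{tr}G.\tag{11}$$
Put $g=\langle G,Z\rangle$ and $\hat\alpha=g/\operatorname{tr}G$. By (10), $\hat\alpha$ is a weighted mean of the pairwise margins. The flow satisfies
$$\dot\nu=ag,\qquad \dot\gamma=-2\beta\gamma g,\qquad \dot a=\kappa a^2g,\qquad \dot L=-\|\dot\theta\|^2-\kappa a^2g^2.\tag{12}$$
Direct differentiation recovers Lemma 3.1 of Yaras et al. in the form
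$$\gamma e^{-\gamma^2/2}\beta^2=\gamma_0e^{-\gamma_0^2/2}\beta_0^2.\tag{13}$$
For free features the flow exists for all time, because $W$ stays in a compact set and $\int(\dot\nu^2+\dot\gamma^2)\,dt\le L(0)$.

Finally, let $W,\bar W$ have unit rows, let $\bar K,\bar Z$ correspond to $\bar W$, and put $E=W-\bar W$. We have $WE^\top+EW^\top=K-\bar K+EE^\top$, and $K-\bar K$ has zero diagonal. Hence
$$\langle S_W[H]W,E\rangle=\langle H,Z-\bar Z\rangle+\tfrac12\langle S_W[H],EE^\top\rangle.\tag{14}$$

### B.2 Proof of Theorem 3.1

Suppose first that $\liminf\alpha>0$. By (11), eventually $g\ge c(1-e^{-L})$ and $a$ increases. Then $\dot L\le-a^2g^2$ forces $L\to0$, so a suitable $t_0$ exists.

**The smoothed margin increases.** Expand $e^{-F}=\prod_ke^{L_k}-1$. This gives $n^{2n}-1$ terms $e^{-am}$, where each $m$ is a nonempty sum of pairwise margins and every single pairwise margin occurs. Thus $\rho\le\alpha$ always. When $\alpha\ge0$, each $m$ is at least $\alpha$, and so
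$$\alpha-\frac{2n\log n}a\le\rho\le\alpha,\qquad \partial_aF\ge\alpha.\tag{15}$$
For $t\ge t_0$ we have $F>0$, hence $\alpha>0$. Let $\omega=-dL/dF=1/(2n(1+e^F))$. Then $g=\omega\,\partial_aF\ge\omega F/a>0$. Thus $a$ and $\nu$ increase, while $\gamma$ and $\kappa$ do not. Since $\dot F=(\|\dot\theta\|^2+g\dot a)/\omega$,
$$\frac d{dt}\log\rho\ge\frac{\|\dot\theta\|^2+g\dot a}{ag}-\frac{\dot a}a=\frac{\|\dot\theta\|^2}{\dot\nu}.\tag{16}$$
Therefore $\rho$ is nondecreasing and has a limit $\alpha_\infty\in[\rho(t_0),2]$.

**Growth of $a$.** We have $\omega\rho\le g\le2L\le e^{-F}/n$ and $\omega\ge e^{-F}/(4n)$. It follows that
$$c\,e^{-\alpha_\infty a}\le\dot a\le\kappa(t_0)\,a^2e^{-\rho a}/n .$$
The derivative of $e^{\alpha_\infty a}$ is thus bounded below by a positive constant. For each $0<r<\alpha_\infty$, the derivative of $e^{ra}$ is bounded above. Hence $a/\log t\to1/\alpha_\infty$. Now (15) gives $\alpha\to\alpha_\infty$, and (13) gives $\gamma\to0$ and then (5).

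**Displacement of the centers.** The upper bound on $\dot a$ and the inequality $z^2e^{-z/2}\le4$ for $z\ge0$ give
$$\frac d{dt}e^{\rho(t_0)a/2}\le\frac{2\kappa(t_0)}{n\rho(t_0)}.$$
Integrating bounds $a(t)/a(t_0)$ by the argument of the outer logarithm in (6). By (3), (11) and (12),
$$\|\dot{\bar\delta}\|\le\frac{2\eta a}n\sum_{i,j}|G_{ij}|\le\frac{4\eta}{n\rho(t_0)}\,ag\le\frac{4\eta}{n\rho(t_0)}\,\frac{\dot a}a .$$
A second integration proves (6). ∎

### B.3 Proof of Lemma 3.2

With $S=S_W[G]$, we have $\dot K=\eta a(SK+KS)$ and $\operatorname{tr}S=-2g$. Hence
$$\frac d{dt}\log\det K=-4\eta ag=-4\eta\dot\nu,$$
which is the conservation law. Hadamard's inequality $\det K\le1$ gives the bound on $\beta$.

Since $\operatorname{tr}K=2n$, the product of its $2n-1$ largest eigenvalues is at most $(2n/(2n-1))^{2n-1}<e$. Therefore
$$\lambda_{\min}(K)\ge e^{-1}(\beta_0/\beta)^{4\eta}\det K_0.\tag{17}$$
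Testing $K$ on $(\mathbf 1,-\mathbf 1)/n$ gives $\|\bar\delta\|^2\ge2\lambda_{\min}(K)/n$, the first bound in (7). Replacing each row $y_i$ of $W$ by $y_i-x_i$ preserves the Gram determinant, so Hadamard's inequality gives $\det K\le\prod_i\|\delta_i\|^2$. The second bound follows by AM–GM. ∎

### B.4 Proof of Theorem 3.3

It suffices to prove $L\to0$, since (5) and (7) then give (8). Suppose instead that $L\ge L_\infty>0$ at all times.

By Lemma 3.2 and $\sup\gamma<1$, $a$ is bounded below and $\kappa$ is bounded. The time $s=\int_0^ta\,dt$ therefore ranges over $[0,\infty)$. In this proof, primes denote $d/ds$. Put $S=S_W[G]$, $M=aZ$ and $\mathcal R=\eta\|SW\|^2+\kappa g^2$. Then
$$W'=\eta SW,\qquad a'=\kappa ag,\qquad L'=-a\mathcal R,\qquad \int_0^\infty a\mathcal R\,ds<\infty .$$

**Step 1: $W$ degenerates at most polynomially.** We have $|(\sqrt a)'|\le C\sqrt{a\mathcal R}$. Cauchy–Schwarz gives $a\le C(1+s)$, and hence $\beta\le C(1+s)$. By (17),
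$$\sigma_{\min}(W(s))\ge c(1+s)^{-2\eta}.\tag{18}$$

**Step 2: $S$ varies slowly.** Define the linear map
$$\mathcal A[H]=\big(\sqrt\eta\,S_W[H]W,\ \sqrt\kappa\,\langle H,Z\rangle\big).$$
Then $\mathcal R=\|\mathcal A[G]\|^2$, and $\langle H,M'\rangle=a\langle\mathcal A[H],\mathcal A[G]\rangle$ for every $H$. The map $\mathcal A$ depends smoothly on $(W,\gamma)$, which stays in a compact set. Thus $\|\mathcal A'\|\le C(\|W'\|+|\gamma'|)\le C\sqrt{\mathcal R}$. Since $G$ is bounded and $|a'|\le Ca$,
$$(a\mathcal R)'\le2\langle G',M'\rangle+Ca\mathcal R .$$
Now $G'=-\nabla^2\ell(M)M'$ and $0\preceq\nabla^2\ell\preceq I$, so $\langle G',M'\rangle\le-\|G'\|^2$. Integration gives $\int\|G'\|^2ds<\infty$. Also $\|S'\|\le C(\|G'\|+\|W'\|)$ and $\|W'\|^2+g^2\le Ca\mathcal R$. Therefore
$$\int_0^\infty\big(\|S'\|^2+g^2\big)\,ds<\infty.\tag{19}$$

**Step 3: instability on a long interval.** Averaging the quadratic form of $S$ over the unit vectors $(e_i,e_i)/\sqrt2$ and using (11) gives
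$$\lambda_{\max}(S)\ge\frac{\operatorname{tr}G-g}n\ge2\lambda-\frac gn,\qquad \lambda:=\frac{1-e^{-L_\infty}}{4n^2}.$$
For large $T$, put $h=(3/\lambda)\log T$. By (19) and pigeonholing, the integral in (19) over some interval $[s_1,s_1+h]\subset[T,2T]$ is at most $Ch/T$. On this interval, Cauchy–Schwarz gives $\|S-S(s_1)\|\le Ch/\sqrt T$. Moreover, $|g|\le C/\sqrt T$ somewhere on it, and $g=-\operatorname{tr}S/2$. Thus $|g(s_1)|\le Ch/\sqrt T$, and $\lambda_1:=\lambda_{\max}(S(s_1))\ge\lambda$ for large $T$.

Let $\Phi$ be the propagator of $w'=\eta Sw$ over this interval. Iterating Duhamel's formula gives
$$\|\Phi-e^{\eta hS(s_1)}\|_{\rm op}\le e^{\eta\lambda_1h}\big(e^{Ch^2/\sqrt T}-1\big).$$
Hence $\|\Phi\|_{\rm op}\ge\frac12e^{\eta\lambda h}=\frac12T^{3\eta}$ for large $T$. By (18),
$$\sqrt{2n}=\|\Phi W(s_1)\|\ge\|\Phi\|_{\rm op}\,\sigma_{\min}(W(s_1))\ge cT^\eta .$$
This is a contradiction as $T\to\infty$. ∎

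### B.5 Proof of Theorem 3.4

We work at times late enough that $\rho>1$. In this proof $s=\eta\nu$, and primes denote $d/ds$. Put
$$\hat G=G/g,\qquad \hat S=S_W[\hat G],\qquad w_{ij}=-\hat G_{ij}\ \ (i\ne j),\qquad N=\|\delta\|^2 .$$
Then $W'=\hat SW$ and $\sum_{i\neq j}w_{ij}=\operatorname{tr}\hat G=1/\hat\alpha\le1$. In particular, $\hat S$ is bounded. We also have $a\ge ce^{s/\eta}$ and $L\le e^{-a}$. By (3) and (16),
$$\rho'\ge\|W'\|^2.\tag{20}$$
Since $P_{ii},Q_{jj}\ge e^{-2nL}>1/2$, a pairwise margin $m$ has weight at most $2e^{-a(m-\alpha)}$ in $\hat\alpha$. Together with (15), this gives
$$\rho\le\alpha\le\hat\alpha\le\rho+C/a.\tag{21}$$

We need two lemmas. The first bounds the pair distances from above.

**Lemma B.1.** *At these times,*
$$-N'\ge\sum_{i\ne j}w_{ij}\Big(\|\delta_i-\delta_j\|^2+\alpha\big(\|\delta_i\|^2+\|\delta_j\|^2\big)\Big)-CLN .$$

*Proof.* Let $b_i=\|\delta_i\|^2=2-2Z_{ii}$ and $A_{ij}=\langle\delta_i,\delta_j\rangle+\frac12(b_i+b_j)Z_{ij}$. The equation for $W$ gives
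$$-\tfrac12N'=\sum_{i,j}\hat G_{ij}\big[\langle x_i,x_j\rangle+\langle y_i,y_j\rangle-(Z_{ii}+Z_{jj})Z_{ij}\big]=\langle\hat G,A\rangle+\langle\hat G,Z^\top-Z\rangle .$$
The last term is nonnegative because $\ell$ is convex and $\ell(aZ^\top)=\ell(aZ)$. By (10),
$$2\langle\hat G,A\rangle=\sum_{i\ne j}w_{ij}(A_{ii}+A_{jj}-2A_{ij})+\sum_{i\neq j}\frac{p_{ij}-q_{ij}}g(A_{ii}-A_{jj}).$$
The first sum supplies the main term, since
$$A_{ii}+A_{jj}-2A_{ij}=\|\delta_i-\delta_j\|^2+b_i(Z_{ii}-Z_{ij})+b_j(Z_{jj}-Z_{ij}).$$
For the second sum, note that $A_{ii}=2(1-Z_{ii}^2)$ and $Z_{ii}\ge\alpha-1>0$. Thus $A_{ii}-A_{jj}$ has the same sign as
$$\frac{p_{ij}}{P_{ii}}-\frac{q_{ij}}{Q_{jj}}=\frac{e^{aZ_{ij}}}{2n}\big(e^{-aZ_{ii}}-e^{-aZ_{jj}}\big).$$
Because $P_{ii},Q_{jj}=1-O(L)$ and $|A_{ii}-A_{jj}|\le2N$, the second sum is at least $-CLN$. ∎

The second lemma will show that the slowest mode is present.

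**Lemma B.2.** *Let $\zeta\ge0$ be integrable on a half-line. Let $D(s)$ be diagonal, with entries in $[0,2]$ and $\operatorname{tr}D=1+O(\zeta)$. Consider a linear system with continuous coefficients,*
$$z'=\left(\begin{bmatrix}0&0\\0&I/n+J/n^2-2D\end{bmatrix}+O(\zeta)\right)z,\qquad z=(\mu,\varphi)\in\mathbb R\times\mathbb R^n .$$
*Suppose $\varphi$ is bounded for every solution. Then for every solution $\varphi$ converges to a multiple of $\mathbf 1$, and for some solution the limit is nonzero.*

*Proof.* Start at a large time $s_1$ with $|\mu|<1$ and $\varphi\in(1,2)^n$. Put
$$h=\frac1n\sum_i\log\varphi_i,\qquad r=\log\frac{\max_i\varphi_i}{\min_i\varphi_i},\qquad r_0=\log(1+4n^2).$$
As long as $\varphi>0$, $r\le r_0+1$ and $|\mu|e^{-h}\le2$, we have $\|z\|\le C\min_i\varphi_i$, with $C$ independent of $s_1$. Hence
$$(\log\varphi_i)'=\frac1n-2D_{ii}+\frac1{n^2}\sum_j\frac{\varphi_j}{\varphi_i}+O(\zeta).$$
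We average this identity using $\sum_{i,j}\varphi_j/\varphi_i\ge n^2+2\cosh r-2\ge n^2+r^2$. We also apply it to the largest and smallest coordinates. This gives, almost everywhere,
$$h'\ge\frac{r^2}{n^3}-C\zeta,\qquad r'\le4-\frac{e^r-1}{n^2}+C\zeta,\qquad (|\mu|e^{-h})'\le C\zeta .$$
Choose $s_1$ so that $C\int_{s_1}^\infty\zeta\le1/2$. Then $h\ge-1/2$, $r\le r_0+1/2$ and $|\mu|e^{-h}\le3/2$. The three conditions therefore persist forever.

By hypothesis $h$ is bounded above. The first inequality shows that $h$ converges and that $\int r^2<\infty$. Since $r'\le4+C\zeta$, it follows that $r\to0$. Indeed, each sufficiently late time with $r\ge c$ is preceded by an interval of length $c/16$ on which $r\ge c/2$. Thus $\varphi$ converges to a positive multiple of $\mathbf 1$. The chosen initial values form an open set, so these solutions span all solutions. ∎

*Proof of Theorem 3.4.*

**Step 1: the limiting margin is $\alpha_*$.** By (20), there is a sequence $s_k\to\infty$ along which $W'\to0$ and both $W$ and $\hat G$ converge. In this step the symbols denote their limits.

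If $w_{ij}>0$, Lemma B.1 gives $\delta_i=\delta_j=0$, and then (21) gives $Z_{ij}=1-\alpha_\infty$. The weights sum to $1/\alpha_\infty$, so some row $i$ contains a positive weight. The equation $x_i'=0$ reads
$$\sum_{j\ne i}w_{ij}\big(y_j+(\alpha_\infty-1)y_i\big)=0.$$
Suppose $w_{ik}=0$ for some $k\ne i$. The inner product of the left side with $x_k$ is then negative, because $Z_{kj}\le1-\alpha_\infty<0$ for all $j\ne k$. This is impossible, so all weights in row $i$ are positive. The same argument applies to each column containing a positive weight.

It follows that $X=Y$ and $Z=\alpha_\infty I+(1-\alpha_\infty)J$. The displayed linear dependence makes $Z$ singular, so $\alpha_\infty=\alpha_*$.

**Step 2: the form of $\hat S$.** Return to the trajectory, and put
$$\epsilon=\sqrt{\alpha_*-\rho}\to0,\qquad \zeta=\|W'\|+\epsilon+L .$$
The unweighted mean of the pairwise margins is
$$\frac{\langle\Pi,Z\rangle}{n-1}=\alpha_*-\frac{n\|\bar x\|^2+n\|\bar y\|^2+\|\Pi\delta\|^2}{2(n-1)},$$
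where $\bar x,\bar y$ are the mean rows of $X,Y$. Every pairwise margin is at least $\alpha_*-\epsilon^2$. Hence $\bar x,\bar y,\delta=O(\epsilon)$, every pairwise margin is $\alpha_*+O(\epsilon^2)$, and $Z=\alpha_*\Pi+O(\epsilon^2)$.

Thus $XX^\top=\alpha_*\Pi+O(\epsilon)$. The polar decomposition of $\Pi X$ gives a matrix $U=U(s)$ with
$$UU^\top=\alpha_*\Pi,\qquad E:=W-\begin{bmatrix}U\\U\end{bmatrix}=O(\epsilon).$$
Multiply $\hat S(W-E)=O(\zeta)$ on the right by $U^\top$. With $D_X,D_Y$ formed from $\hat G$, we obtain
$$(\hat G-D_X)\Pi=O(\zeta),\qquad(\hat G^\top-D_Y)\Pi=O(\zeta).$$
So the entries in each row of $\hat G-D_X$ agree up to $O(\zeta)$, as do those in each column of $\hat G-D_Y$. For $n\ge3$, any two off-diagonal positions are connected by row and column moves through off-diagonal positions. Since $\sum w_{ij}=1/\hat\alpha$, we get $w_{ij}=n^{-2}+O(\zeta)$.

Set $D=\operatorname{diag}(\hat G_{ii}+n^{-2})$. Its entries lie in $[0,2]$, its trace is $1+O(\zeta)$, and $D_X,D_Y=D+O(\zeta)$. In the orthonormal coordinates $(X+Y,\,X-Y)/\sqrt2$,
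$$\hat S=\begin{bmatrix}-J/n^2&0\\0&J/n^2-2D\end{bmatrix}+O(\zeta).\tag{22}$$
We do not need $D$ to converge. Lemma B.1 now gives
$$N'\le-\frac2nN-\frac2n\|\Pi\delta\|^2+C\zeta N.\tag{23}$$

**Step 3: $\zeta$ is integrable.** We claim that, for large $s$,
$$\epsilon^2\le C\|W'\|^2+C/a.\tag{24}$$
This is immediate when $\|W'\|$ exceeds a fixed small constant, so we may assume that $\zeta$ is small. Then (23) gives $N/n\le|N'|\le C\sqrt N\|W'\|$, and hence $N\le C\|W'\|^2$. By (22), $\langle\hat S,EE^\top\rangle\le N+C\zeta\epsilon^2$. Identity (14) now yields
$$\frac{\alpha_*}{\hat\alpha}-1=-\langle W',E\rangle+\tfrac12\langle\hat S,EE^\top\rangle\le C\big(\epsilon\|W'\|+\|W'\|^2+\zeta\epsilon^2\big).$$
By (21), $\epsilon^2\le\alpha_*-\hat\alpha+C/a$. Young's inequality and the smallness of $\zeta$ give (24).

Combining (20) and (24), we have
$$(\epsilon^2)'\le-\|W'\|^2\le-c\epsilon^2+Ce^{-s/\eta}.$$
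Thus $\epsilon^2$ decays exponentially in $s$, as does $\int_s^\infty\|W'\|^2\le\epsilon(s)^2$. Cauchy–Schwarz on unit intervals gives $\int^\infty\zeta<\infty$. In particular, $W$ converges, and $x_i,y_i\to u_i$ for a regular simplex $(u_i)$. By (23),
$$e^{2s/n}N\ \text{has a finite limit},\qquad\int^\infty e^{2s/n}\|\Pi\delta\|^2\,ds<\infty.\tag{25}$$

**Step 4: the component orthogonal to the simplex.** Let $\mathcal U=\operatorname{span}(u_i)$ and split $\mathbb R^d=\mathcal U\oplus\mathcal U^\perp$. Split $\mathbb R^{2n}$ into $\{(z,z):z\perp\mathbf 1\}$ and its orthogonal complement. In that complement, use the basis consisting of $(\mathbf 1,\mathbf 1)/\sqrt{2n}$ and the vectors $(e_i,-e_i)/\sqrt2$.

In these coordinates, the block $W_{11}$ converges to an invertible $(n-1)\times(n-1)$ matrix, and the other three blocks of $W$ tend to zero. For large $s$ define
$$R=W_{21}W_{11}^{-1},\qquad \Sigma=W_{22}-RW_{12}.$$
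By Lemma 3.2, $W$ has rank $2n$, so $\Sigma$ has full row rank $n+1$. Differentiation gives
$$R'=\hat S_{21}+\hat S_{22}R-R\hat S_{11}-R\hat S_{12}R,\qquad \Sigma'=(\hat S_{22}-R\hat S_{12})\Sigma .$$
By (22), $\hat S_{12}=O(\zeta)$ and $\hat S_{22}=\operatorname{diag}(-1/n,\,J/n^2-2D)+O(\zeta)$. The columns of $e^{s/n}\Sigma$ therefore solve a system of the form in Lemma B.2, and they span all its solutions.

The last $n$ rows of $\Sigma$ are $\delta_i^\perp/\sqrt2+o(\sqrt N)$, where $\delta_i^\perp$ is the projection of $\delta_i$ onto $\mathcal U^\perp$. So (25) verifies the boundedness hypothesis of the lemma. We conclude that there is a nonzero $v_0\in\mathcal U^\perp$ with
$$e^{s/n}\delta_i^\perp\to v_0\qquad\text{for all }i.$$

**Step 5: the remaining component is negligible.** By (25), along some sequence $s_k\to\infty$ all the vectors $e^{s/n}\delta_i$ converge to a common limit. Since $\langle\delta_i,x_i+y_i\rangle=0$, this limit is orthogonal to every $u_i$, so it equals $v_0$. The limit of $e^{2s/n}N$ in (25) is therefore $n\|v_0\|^2$. The components in $\mathcal U^\perp$ account for all of it. Hence $e^{s/n}\delta_i\to v_0$ along the whole trajectory.

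Finally, $e^{s/n}=\beta^{\eta/n}\sim(\log t/\alpha_*)^{\eta/n}$. Take $v=\alpha_*^{\eta/n}v_0$. Equation (9) follows from (4) and (5). ∎

### B.6 Proof of Theorem 3.5

Here constants depend only on $\eta,\beta_0,\gamma_0$. We choose large constants $B_0$, $B_1$ and $B$, in that order, and set
$$T=B_0n\log n,\qquad \epsilon=n^{-B_1}.$$

By Lemma 3.2 and (13),
$$\gamma e^{-\gamma^2/2}\le\gamma_0e^{-\gamma_0^2/2}(\det K_0)^{-1/(2\eta)}.$$
The left side is strictly increasing on $[0,1]$, and $\det K_0\ge(1-n^{-B})^{2n}$. For large $B$, continuity therefore gives $\gamma\le(1+\gamma_0)/2$ at all times. Hence $\kappa\le C$ and Theorem 3.3 applies.

In this proof, use the time $ds=\eta a\operatorname{tr}G\,dt$, starting from $s=0$. Put $H=G/\operatorname{tr}G$ and $S=S_W[H]$, so that $W'=SW$. Since $\sum|H_{ij}|=2$, both $\|S\|_{\rm op}$ and $\|W'\|$ are at most $4$. For the same reason, $W\mapsto S_W[H]W$ is Lipschitz with an absolute constant when $H$ is fixed. Also $(\log a)'=\kappa\hat\alpha/\eta$. The time $s$ is unbounded because $|\nu'|\le2/\eta$ and $\nu\to\infty$.

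**Step 1: a symmetric comparison trajectory.** Let $\bar H=\Pi/(n-1)$ and $\xi=2s/(n-1)$. Define
$$\bar W(s)=\sqrt{\frac n{(n-1)\cosh\xi+1}}\ \exp\left(s\begin{bmatrix}0&\bar H\\\bar H&0\end{bmatrix}\right)K_0^{-1/2}W(0).$$
Direct computation shows that $\bar W$ has unit rows and solves $\bar W'=\bar S\bar W$ with $\bar S=S_{\bar W}[\bar H]$. Moreover,
$$\bar Z=f\,\Pi,\qquad f=\frac{n\sinh\xi}{(n-1)\cosh\xi+1},\qquad \max\big(\tanh\xi,\ \alpha_*-5e^{-\xi}\big)\le f\le\alpha_* .$$
The diagonal blocks of $\bar S$ equal $-(f/n)I$. Thus $\|\bar S\|_{\rm op}\le3/n$ and $\sigma_{\min}(\bar W)\ge e^{-3s/n}$. With $E=W-\bar W$, we have $\|E(0)\|=\|K_0^{1/2}-I\|\le n^{-B}$.

**Step 2: a stability inequality.** For $b\in\mathbb R$,
$$-\nabla\ell(bI)=\frac{n-1}{e^b+n-1}\,\bar H .$$
Choose $b$ so that the coefficient equals $\operatorname{tr}G\in(0,1)$. Monotonicity of $\nabla\ell$ gives $\langle H-\bar H,aZ-bI\rangle\le0$. The matrix $H-\bar H$ is orthogonal to both $I$ and $\Pi$, so $\langle H-\bar H,Z-\bar Z\rangle\le0$. Applying (14) at $W$ and at $\bar W$ now gives
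$$(\|E\|^2)'\le\langle S+\bar S,EE^\top\rangle\le\big(6/n+\|S-\bar S\|_{\rm op}\big)\|E\|^2.\tag{26}$$

**Step 3: an energy estimate.** Suppose $\|E\|\le\epsilon$ on $[0,T_1]$, where $T_1\le T$. All pairwise margins then lie within $4\epsilon$ of $f$. The same holds for $\hat\alpha$ and for the number $\tilde\alpha$ defined by
$$L=\log\big(1+(n-1)e^{-a\tilde\alpha}\big).$$
Put $\vartheta=\operatorname{tr}G/(1-e^{-L})\in(0,1]$. By (12) and the definition of $\tilde\alpha$,
$$-L'=\operatorname{tr}G\,\big(a\|W'\|^2+\hat\alpha a'\big)=(1-e^{-L})(a\tilde\alpha)'.$$
Therefore
$$\tilde\alpha'=\vartheta\|W'\|^2+(\log a)'(\vartheta\hat\alpha-\tilde\alpha)=\|W'\|^2+O(\epsilon+1-\vartheta).\tag{27}$$

We bound $\vartheta$ in two ways. First, $e^{L_k}-1\ge e^{-8a\epsilon}(e^L-1)$ for every $k$, which gives $\vartheta\ge e^{-8a\epsilon}$. Second, $1-e^{-L_k}\ge L_ke^{-L_k}$, which gives $\vartheta\ge e^{-\max_kL_k}\ge1-ne^{-a\alpha}$. For $s\ge n\epsilon^{1/4}$ we have $\alpha\ge\tanh\xi-4\epsilon\ge\epsilon^{1/4}$, and so
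$$1-\vartheta\le\min\Big(8a\epsilon,\ \frac n{a\epsilon^{1/4}}\Big)\le\sqrt{8n}\,\epsilon^{3/8}.$$
At earlier times we use $1-\vartheta\le1$. Integrating (27) yields
$$\int_0^{T_1}\|W'\|^2ds\le f(T_1)+CnT\epsilon^{1/4}.$$
Next, $\|\bar W'\|^2=\langle\bar H,\bar Z'\rangle=f'$. The Lipschitz bound gives $\langle W',\bar W'\rangle=\langle H,\bar Z'\rangle+O(\epsilon)=f'+O(\epsilon)$. Hence
$$\int_0^{T_1}\|E'\|^2ds\le CnT\epsilon^{1/4}.$$
Since $(S-\bar S)\bar W=E'-SE$, we obtain, for large $B_1$,
$$\int_0^{T_1}\|S-\bar S\|_{\rm op}\,ds\le Cn^{3B_0}T\sqrt n\,\epsilon^{1/8}\le1 .$$
By (26), $\|E\|^2\le e\,n^{6B_0-2B}<\epsilon^2$ on $[0,T_1]$ when $B$ is large. By continuity, $\|E\|\le\epsilon$ on all of $[0,T]$.

**Step 4: the smoothed margin passes $1$.** At $s=T$,
$$\alpha\ge\alpha_*-5n^{-2B_0}-4\epsilon\ge1+\frac1{2n}.$$
We have $(\log a)'\ge-C\epsilon$ on $[0,n]$ and $(\log a)'\ge1/(2\eta)$ on $[n,T]$. With $Cn\epsilon\le1$, this gives $a(T)\ge n^4$ for large $B_0$. By (15),
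$$\rho(T)\ge1+\frac1{2n}-\frac{2\log n}{n^3}>1 .$$
In particular $F>0$ at this time, and Theorem 3.1 gives $\alpha_\infty>1$.

For independent uniform embeddings, $\mathbb E\|K_0-I\|^2=2n(2n-1)/d$. Markov's inequality gives the stated probability. ∎
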